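\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}

\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\1}{\bm{1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\fw}{\mathrm{f}}
\newcommand{\bw}{\mathrm{b}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Elementary Large-Sample Theory for\\ Estimators of Markov Tail Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

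\begin{abstract}
The extremes of a regularly varying Markov chain typically evolve like a geometric random walk. Drees, Segers and Warcho\l{} proposed a forward and a backward estimator of its increment distribution and derived a joint functional central limit theorem for them from the entropy theory of cluster functionals. We give an elementary proof, without entropy or chaining. A monotone function is an average of functions with a single jump, and this reduces uniform convergence to L\'evy's inequality for partial sums. The limiting covariances follow from two independence relations. The argument also shows that the continuity assumption in the theorem can be omitted.
\end{abstract}

\section{Introduction}

What a heavy-tailed time series does just before and after a large value is described by its tail process \citep{BS09}. For Markov chains, this process is usually a geometric random walk \citep{JS14}, so that inference on clusters of extremes comes down to estimating the law of one increment. \citet{DSW15} do so in two ways. Their forward estimator uses the observations that follow the exceedances of a high threshold, and their backward estimator uses those that precede them. Their main result, Theorem~4.1, states that the two estimation errors converge jointly and uniformly to a Gaussian process.

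The difficult part is uniformity. In the original proof it is obtained from Theorem~2.10 of \citet{DR10}, a general equicontinuity theorem under a random entropy condition. The extensions by \citet{DDSW18} and \citet{DK20} take the same route, and the wider framework of \citet{DN21} rests on entropy conditions too. For functions of geometrically ergodic Markov chains, \citet[Theorem~2.4]{KSW19} give a convenient result on linearly ordered function classes, which they adapt from the random entropy theorem of \citet[Theorem~2.11.1]{VW96}. Thus all the proofs known to us depend, in the end, on chaining.

We show that this machinery can be replaced by one inequality with a proof of a few lines, Lemma~\ref{lem:max}. The contribution of a block of observations to the numerator of either estimator is a monotone function of the argument, and hence an average of functions with a single jump. A sum of such functions, ordered by the location of the jump, is just a sequence of partial sums. The resulting bound involves only the total variation of each summand. It therefore needs no modulus of continuity, and it both removes the short blocks and controls the oscillations of the long ones. We also shorten the covariance calculation: if the summands are centered first, every series absent from the final formulas vanishes term by term.

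The ingredients are classical. Symmetrizing, ordering the jumps and applying L\'evy's inequality is the method of \citet{MZ84} for weighted empirical distribution functions, and writing monotone functions as mixtures of indicators is a standard convexity device. With an unspecified constant, Lemma~\ref{lem:max} can also be deduced from the chaining inequalities in \citet[Section~7]{P90}. The reduction to independent blocks is that of \citet{E84}, used by \citet{DR10} as well, and we cut covariance sums at a fixed lag as \citet{DSW15} do. Our contribution is the observation that these tools suffice.

Section~\ref{sec:tail} recalls the facts on tail processes that we need, and Section~\ref{sec:estim} defines the estimators. The main theorem is stated in Section~\ref{sec:known}, and its version with an estimated tail index in Section~\ref{sec:unknown}. All proofs are collected in Section~\ref{sec:app}.

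We write $\1(E)$ for the indicator of $E$ and $\dto$ for weak convergence. For processes indexed by a set $T$, the latter takes place in $\ell^\infty(T)$, the space of bounded functions with the supremum norm.

\section{Markov tail processes}
\label{sec:tail}

As in Section~4 of \citet{DSW15}, let $(X_t)_{t\in\ZZ}$ be nonnegative, strictly stationary and jointly regularly varying with index $\alpha>0$. By Theorems~2.1 and~3.1 of \citet{BS09}, there is a \emph{tail process} $(Y_t)_{t\in\ZZ}$ such that, for all $s\le t$,
\begin{equation}\label{eq:tail}
  \mathcal{L}(X_s/u,\ldots,X_t/u\mid X_0>u)\dto\mathcal{L}(Y_s,\ldots,Y_t),\qquad u\to\infty.
\end{equation}
Moreover, $\PP[Y_0>y]=y^{-\alpha}$ for $y\ge1$, the \emph{spectral tail process} $\Theta_t=Y_t/Y_0$ is independent of $Y_0$, and the time-change formula
\[
  \E[h(\Theta_{-1})]=\E[h(1/\Theta_1)\,\Theta_1^\alpha\,\1(\Theta_1>0)]
\]
holds for measurable $h\ge0$ with $h(0)=0$. Let $F$ be the cdf of $\Theta_1$ and put $\bar F=1-F$. We use the formula in two instances: for $y>0$,
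\begin{align}
  \E[\Theta_{-1}^{\alpha}\,\1(y\Theta_{-1}<1)]&=\bar F(y),\label{eq:tc1}\\
  \E[\Theta_{-1}^{2\alpha}\,\1(y\Theta_{-1}<1)]&=\E[\Theta_1^{-\alpha}\,\1(\Theta_1>y)].\label{eq:tc2}
\end{align}

The series has a \emph{Markov spectral tail chain} if its spectral tail process can be represented as
\[
  \Theta_t=A_1\cdots A_t,\qquad \Theta_{-t}=A_{-1}\cdots A_{-t},\qquad t\ge1,
\]
where $Y_0,A_1,A_{-1},A_2,A_{-2},\ldots$ are independent and, for $t\ge1$, $A_t$ is distributed as $\Theta_1$ and $A_{-t}$ as $\Theta_{-1}$. The series itself need not be Markovian.

\section{Forward and backward estimators}
\label{sec:estim}

Choose thresholds $u_n\to\infty$ and put
\[
  v_n=\PP[X_0>u_n],\qquad
  X_{n,i}=\frac{(X_{i-1},X_i,X_{i+1})}{u_n}\,\1(X_i>u_n),\qquad
  W_k=(Y_{k-1},Y_k,Y_{k+1}).
\]
Fix $x_0\ge0$ and $y_0\in[x_0,\infty)\cap(0,\infty)$. Let $\Phi$ consist of the following functions of $w=(w_{-1},w_0,w_1)\in[0,\infty)^3$:
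\begin{align*}
  \chi(w)&=\1(w_0>1),\\
  \phi^\fw_x(w)&=\1(w_1>xw_0,\ w_0>1),&&x\ge x_0,\\
  \phi^\bw_y(w)&=(w_{-1}/w_0)^\alpha\,\1(w_0>yw_{-1},\ w_0>1),&&y\ge y_0.
\end{align*}
The \emph{forward} and \emph{backward estimators} of $F$ are
\[
  \hat F^\fw_n(x)=1-\frac{\sum_{i=1}^n\phi^\fw_x(X_{n,i})}{\sum_{i=1}^n\chi(X_{n,i})},\qquad
  \hat F^\bw_n(y)=1-\frac{\sum_{i=1}^n\phi^\bw_y(X_{n,i})}{\sum_{i=1}^n\chi(X_{n,i})}.
\]
Their value when there is no exceedance is immaterial.

To treat both estimators at once, we let $(\phi_t)_{t\ge t_0}$ stand for either $(\phi^\fw_x)_{x\ge x_0}$ or $(\phi^\bw_y)_{y\ge y_0}$. Two properties are evident from the definitions.
\begin{itemize}
\item Every $h\in\Phi$ is lower semicontinuous and satisfies $0\le h\le c\chi$, where $c=\max(1,y_0^{-\alpha})$.
\item For every $w$, the map $t\mapsto\phi_t(w)$ is nonincreasing, right-continuous and tends to $0$ at infinity.
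\end{itemize}
Finally, write $\mu_n(h)=\E[h(X_{n,0})\mid X_0>u_n]$ and $\mu(h)=\E[h(W_0)]$. In view of \eqref{eq:tc1}, we have $\mu(\phi_t)=\bar F(t)$ for both families.

\section{Large sample theory}

\subsection{Known index of regular variation}
\label{sec:known}

With $\mathcal{B}_{n,i}^j=\sigma(X_{n,i},\ldots,X_{n,j})$, define the mixing coefficients
\[
  \beta_{n,k}=\sup_{1\le l\le n-k-1}\E\Bigl[\sup_{B\in\mathcal{B}_{n,l+k+1}^n}\bigl|\PP[B\mid\mathcal{B}_{n,1}^l]-\PP[B]\bigr|\Bigr].
\]
The following conditions are imposed for some integer sequences $l_n,r_n\to\infty$.
\begin{description}
\item[(B)] $l_n=o(r_n)$, $r_n=o((nv_n)^{1/2})$, $r_nv_n\to0$ and $\beta_{n,l_n}\,n/r_n\to0$.
\item[(C)] There are numbers $s_n(k)\ge\PP[X_k>u_n\mid X_0>u_n]$, $1\le k\le r_n$, with limits $s(k)=\lim_n s_n(k)$, such that $\sum_{k=1}^{r_n}s_n(k)\to\sum_{k=1}^\infty s(k)<\infty$.
\end{description}
The bias is assumed to be negligible: for both families,
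\begin{equation}\label{eq:bias}
  \sup_{t\ge t_0}\,\lvert\mu_n(\phi_t)-\bar F(t)\rvert=o\bigl((nv_n)^{-1/2}\bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $(X_t)_{t\in\ZZ}$ has a Markov spectral tail chain and that (B), (C) and \eqref{eq:bias} hold. Then
\begin{equation}\label{eq:main}
  (nv_n)^{1/2}
  \begin{pmatrix}
    (\hat F^\fw_n(x)-F(x))_{x\ge x_0}\\
    (\hat F^\bw_n(y)-F(y))_{y\ge y_0}
  \end{pmatrix}
  \dto
  \begin{pmatrix}
    (Z^\fw(x))_{x\ge x_0}\\
    (Z^\bw(y))_{y\ge y_0}
  \end{pmatrix},
  \qquad n\to\infty.
\end{equation}
The limit is tight, centered and Gaussian, with
\begin{align*}
  \cov(Z^\fw(x),Z^\fw(y))&=\bar F(\max(x,y))-\bar F(x)\bar F(y),\\
  \cov(Z^\bw(x),Z^\bw(y))&=\E[\Theta_1^{-\alpha}\,\1(\Theta_1>\max(x,y))]-\bar F(x)\bar F(y),\\
  \cov(Z^\fw(x),Z^\bw(y))&=\sum_{k=1}^\infty\E\Bigl[\bigl\{\1(\Theta_1>x)-\bar F(x)\bigr\}\\
  &\qquad\times\bigl\{(\Theta_{k-1}/\Theta_k)^\alpha\,\1(\Theta_k>y\Theta_{k-1})-\bar F(y)\bigr\}\,\1(Y_k>1)\Bigr].
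\end{align*}
\end{theorem}

\begin{remark}
This is Theorem~4.1 of \citet{DSW15}; multiplying out the last expectation gives the four series displayed there. Two of its hypotheses have been dropped. One is $\lim_m\limsup_n\beta_{n,m}=0$, which \citet{DDSW18} already do without. The other is condition (A($x_0$)), the continuity of $F$ on $[x_0,\infty)$. Continuity remains the natural way to secure \eqref{eq:bias}, but it has no further role.
\end{remark}

\begin{remark}
We have corrected three misprints in the arXiv version of that theorem. The backward bias condition has $X_0/X_1$ for $X_0/X_{-1}$. An expectation sign is missing from the first series of the cross-covariance. Lastly, the backward covariance has $\Theta_1^{-1}$ for $\Theta_1^{-\alpha}$. As a check on the exponent, note that passing from $X_t$ to $X_t^p$ replaces $(\alpha,\Theta_1,y)$ by $(\alpha/p,\Theta_1^p,y^p)$ without changing the estimator.
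\end{remark}

\subsection{Unknown index of regular variation}
\label{sec:unknown}

The version with estimated $\alpha$ requires no further tightness argument. Let $\psi:[0,\infty)\to[0,\infty)$ vanish on $[0,1]$, be almost surely continuous at $Y_k$ for all $k\ge0$, and satisfy $\E[\psi(Y_0)]=1/\alpha$. We also regard $\psi$ as the function $w\mapsto\psi(w_0)$. Following \citet{DSW15}, consider
\[
  \hat\alpha_n=\frac{\sum_{i=1}^n\chi(X_{n,i})}{\sum_{i=1}^n\psi(X_{n,i})+R_n},\qquad R_n=o_P\bigl((nv_n)^{1/2}\bigr).
\]
The Hill estimator corresponds to $\psi(z)=\log(z)\,\1(z>1)$. Let $\hat F_n^{\hat\bw}$ be the backward estimator with $\hat\alpha_n$ in place of $\alpha$.
\begin{description}
\item[(C')] Condition (C) holds with $s_n(k)\ge v_n^{-1}\E[\Psi(X_{n,0})\Psi(X_{n,k})]$, where $\Psi=\max(\psi,\chi)$. Moreover, $\mu_n(\psi^{2+\kappa})=O(1)$ for some $\kappa>0$.
\end{description}

\begin{theorem}\label{thm:plug}
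In addition to the conditions of Theorem~\ref{thm:main}, assume (C') and $\mu_n(\psi)-1/\alpha=o((nv_n)^{-1/2})$. Then \eqref{eq:main} holds with $\hat F_n^{\hat\bw}$ in place of $\hat F_n^\bw$, the components of the limit being
\begin{gather*}
  \bar F(x)Z(\chi)-Z(\phi^\fw_x),\\
  \bar F(y)Z(\chi)-Z(\phi^\bw_y)+\bigl(\alpha Z(\chi)-\alpha^2Z(\psi)\bigr)\,\E[\log(\Theta_1)\,\1(\Theta_1>y)].
\end{gather*}
Here $Z$ is a centered Gaussian process with the covariance function $\Gamma$ in \eqref{eq:Gamma}.
\end{theorem}

\begin{remark}
This is the conclusion of Theorem~4.6 of \citet{DSW15}, with $Z$ replaced by $-Z$. The moment assumptions differ. They bound a sum of mixed moments of $\psi(X_{n,0})\psi(X_{n,k})$ over the lags $k\ge1$, whereas we bound only the corresponding moment at lag $0$. For the Hill estimator, our bound follows from regular variation, so that their condition on mixed moments is not needed.
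\end{remark}

\section{Appendix}
\label{sec:app}

Besides the multivariate Lindeberg--Feller theorem, we use two textbook facts.

\emph{L\'evy's inequality.} If $V_1,\ldots,V_m$ are the partial sums of independent symmetric random variables, then $\PP[\max_k|V_k|>z]\le2\PP[|V_m|>z]$ for all $z>0$. Hence $\E[\max_kV_k^4]\le2\E[V_m^4]$.

\emph{The partition criterion} \citep[Theorems~1.5.4 and~1.5.6]{VW96}. Processes $Z_n$ with bounded paths converge weakly in $\ell^\infty(T)$ to a tight limit if and only if their finite-dimensional distributions converge and, for all $\eps,\eta>0$, there is a finite partition $(T_i)$ of $T$ with
\[
  \limsup_{n\to\infty}\PP\Bigl[\max_i\sup_{s,t\in T_i}|Z_n(s)-Z_n(t)|>\eps\Bigr]<\eta.
\]
In general this is an outer probability, but the suprema below are measurable by right-continuity.

\subsection{A maximal inequality}

\begin{lemma}\label{lem:max}
Let $\xi_1,\ldots,\xi_m$ be independent, uniformly bounded processes on $[a,b)$, $b\le\infty$, whose paths are nonnegative, nonincreasing and right-continuous. With $M_j=\xi_j(a)$,
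\[
  \E\Bigl[\sup_{a\le t<b}\Bigl|\sum_{j=1}^m\bigl(\xi_j(t)-\E[\xi_j(t)]\bigr)\Bigr|^4\Bigr]
  \le96\,\E\Bigl[\Bigl(\sum_{j=1}^mM_j^2\Bigr)^2\Bigr].
\]
\end{lemma}

\begin{proof}
By right-continuity and monotone convergence, we may restrict $t$ to a finite set. Let $\|\cdot\|$ be the maximum norm on that set. Take an independent copy $(\xi_j')$ of $(\xi_j)$ and, independently of both, independent fair signs $\eps_j$. By Jensen's inequality and symmetry,
\[
  \E\Bigl\|\sum_j(\xi_j-\E[\xi_j])\Bigr\|^4
  \le\E\Bigl\|\sum_j\eps_j(\xi_j-\xi_j')\Bigr\|^4
  \le16\,\E\Bigl\|\sum_j\eps_j\xi_j\Bigr\|^4.
\]
Now condition on $(\xi_j)$. Since $\xi_j(t)=\int_0^1M_j\,\1(\xi_j(t)>zM_j)\,\diff z$, Jensen's inequality gives
\[
  \Bigl\|\sum_j\eps_j\xi_j\Bigr\|^4\le\int_0^1\max_t\Bigl|\sum_{j:\,\xi_j(t)>zM_j}\eps_jM_j\Bigr|^4\,\diff z.
\]
For fixed $z$, the sets $\{j:\xi_j(t)>zM_j\}$ shrink as $t$ grows. The sums under the maximum are therefore partial sums of the $\eps_jM_j$, in an order that does not depend on the signs. By L\'evy's inequality, the expectation of the integrand over the signs is at most $2\E_\eps[(\sum_j\eps_jM_j)^4]\le6(\sum_jM_j^2)^2$.
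\end{proof}

\subsection{Proof of the main theorem}

For functions $g,h$ vanishing on $\{w_0\le1\}$, put $S_q(h)=\sum_{i=1}^qh(X_{n,i})$. By stationarity,
\begin{equation}\label{eq:Gnq}
  \Gamma_{n,q}(g,h):=\frac{\E[S_q(g)S_q(h)]}{qv_n}
  =\sum_{|k|<q}\Bigl(1-\frac{|k|}{q}\Bigr)\frac{\E[g(X_{n,0})h(X_{n,k})]}{v_n}.
\end{equation}
Its limiting counterpart is the bilinear form
\begin{equation}\label{eq:Gamma}
  \Gamma(g,h)=\gamma_0(g,h)+\sum_{k=1}^\infty\bigl(\gamma_k(g,h)+\gamma_k(h,g)\bigr),\qquad
  \gamma_k(g,h)=\E[g(W_0)h(W_k)].
\end{equation}
Condition (C) yields $\sum_{L<k\le r_n}s_n(k)\to\tau(L):=\sum_{k>L}s(k)$, and $\tau(L)\to0$ as $L\to\infty$.

\begin{lemma}\label{lem:mom}
Assume (C) and \eqref{eq:bias}, and let $1\le q=q_n\le r_n$.
\begin{itemize}
\item[(i)] If $0\le h\le c\chi$, then, for every integer $L\ge0$,
\[
  \limsup_{n}\Gamma_{n,q}(h,h)\le(2L+1)\limsup_{n}\mu_n(h^2)+2c^2\tau(L).
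\]
\item[(ii)] If $q_n\to\infty$, then $\Gamma_{n,q}(g,h)\to\Gamma(g,h)<\infty$ for all $g,h\in\Phi$.
\end{itemize}
\end{lemma}

\begin{proof}
In both parts, the term of \eqref{eq:Gnq} with index $k\ne0$ is at most $c^2s_n(|k|)$. In (i), use this bound for $|k|>L$ and the Cauchy--Schwarz inequality for $|k|\le L$.

In (ii), the same bound and stationarity reduce the claim to
\begin{equation}\label{eq:lag}
  v_n^{-1}\E[g(X_{n,0})h(X_{n,k})]\to\gamma_k(g,h)\qquad\text{for fixed }k\ge0.
\end{equation}
Being lower semicontinuous, $g$ is the increasing limit of the nonnegative continuous functions $g_j(w)=\inf_{w'}\{g(w')+j|w-w'|\}$, which vanish on $\{w_0\le1\}$ too. Define $h_j$ likewise. For $(g_j,h_j)$, relation \eqref{eq:lag} holds by \eqref{eq:tail}. Replacing $(g,h)$ by $(g_j,h_j)$ changes its left-hand side by at most $c\mu_n(g-g_j)+c\mu_n(h-h_j)$. By \eqref{eq:bias} and \eqref{eq:tail}, this bound converges to $c\mu(g-g_j)+c\mu(h-h_j)$ as $n\to\infty$. Let $j\to\infty$ and apply dominated convergence.
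\end{proof}

Consider the process
\[
  Z_n(h)=(nv_n)^{-1/2}\sum_{i=1}^n\bigl(h(X_{n,i})-\E[h(X_{n,i})]\bigr).
\]

\begin{proposition}\label{prop:clt}
Under (B), (C) and \eqref{eq:bias}, $Z_n$ converges weakly in $\ell^\infty(\Phi)$ to a tight, centered Gaussian process $Z$ with covariance function $\Gamma$.
\end{proposition}

\begin{proof}
\emph{Independent blocks.} Put $m=\lfloor n/r_n\rfloor$ and $e_n=cr_n(nv_n)^{-1/2}$, so that $e_n\to0$. For $j=1,\ldots,m$, split $\{(j-1)r_n+1,\ldots,jr_n\}$ into a long block, formed by the first $r_n-l_n$ indices, and a short block, formed by the last $l_n$. Let $Z_n'$ and $Z_n''$ be the contributions of the long and the short blocks to $Z_n$. The leftover indices $i>mr_n$ contribute at most $e_n$ in absolute value, uniformly on $\Phi$.

For large $n$, blocks of the same kind are separated by at least $l_n$ indices. By the definition of $\beta_{n,l_n}$, making one such block independent of its predecessors changes their joint law by at most $\beta_{n,l_n}$ in total variation. By induction, the law of all $m$ blocks of one kind is within $m\beta_{n,l_n}\to0$ of the product of its margins. We will show that $Z_n''\to0$ uniformly in probability and that $Z_n'$ satisfies the partition criterion. Each claim concerns probabilities of events determined by blocks of one kind. We may thus take these blocks to be independent.

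\emph{The basic estimate.} Let $Z_n^\circ$ be $Z_n'$ or $Z_n''$, and let $q$ be the length of its blocks. For $t_0\le a<b\le\infty$, write $\phi_{b-}=\lim_{t\uparrow b}\phi_t$ and $h=\phi_a-\phi_{b-}$. Apply Lemma~\ref{lem:max} to
\[
  \xi_j(t)=(nv_n)^{-1/2}\sum_{i\in\text{block }j}(\phi_t-\phi_{b-})(X_{n,i}),\qquad a\le t<b.
\]
Here $M_j\le e_n$ and $\sigma_n^2:=\sum_j\E[M_j^2]=(mq/n)\,\Gamma_{n,q}(h,h)$. By independence, $\E[(\sum_jM_j^2)^2]\le\sigma_n^4+\sum_j\E[M_j^4]\le\sigma_n^4+e_n^2\sigma_n^2$. Hence
\begin{equation}\label{eq:key}
  \E\Bigl[\sup_{a\le t<b}|Z_n^\circ(\phi_t)-Z_n^\circ(\phi_{b-})|^4\Bigr]\le96\,\sigma_n^2\,(\sigma_n^2+e_n^2).
\end{equation}

\emph{Short blocks.} Take $[a,b)=[t_0,\infty)$, so that $\phi_{b-}=0$. By Lemma~\ref{lem:mom}(i), both $\sigma_n^2$ and $\var(Z_n''(\chi))$ are $O(l_n/r_n)$. Thus \eqref{eq:key} shows that $Z_n''\to0$ in probability, uniformly on $\Phi$.

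\emph{Long blocks: finite-dimensional distributions.} Now $q=r_n-l_n$ and $mq/n\to1$. For $g,h\in\Phi$, Lemma~\ref{lem:mom}(ii) and $r_nv_n\to0$ give
\[
  \cov(Z_n'(g),Z_n'(h))=\frac{mq}{n}\bigl(\Gamma_{n,q}(g,h)-qv_n\,\mu_n(g)\mu_n(h)\bigr)\to\Gamma(g,h).
\]
The $m$ independent summands of $Z_n'$ are bounded by $e_n\to0$, so the Lindeberg--Feller theorem applies.

\emph{Long blocks: oscillations.} Given $\delta>0$, choose $t_0<t_1<\cdots<t_d=\infty$ with $F(t_i-)-F(t_{i-1})\le\delta$, for instance $t_i=\inf\{t:F(t)\ge F(t_{i-1})+\delta\}$. Let $h_i$ and $\sigma_{n,i}^2$ be the quantities $h$ and $\sigma_n^2$ belonging to $[t_{i-1},t_i)$. As \eqref{eq:bias} is uniform in $t$, we have $\mu_n(h_i)\to F(t_i-)-F(t_{i-1})$. Since $h_i^2\le ch_i$, Lemma~\ref{lem:mom}(i) yields
\[
  \limsup_n\max_i\sigma_{n,i}^2\le(2L+1)c\delta+2c^2\tau(L).
\]
The $h_i$ are nonnegative with sum at most $c\chi$, so that $\sum_iS_q(h_i)^2\le S_q(c\chi)^2$. By the same lemma,
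\[
  \limsup_n\sum_i\sigma_{n,i}^2\le C:=c^2(1+2\tau(0)).
\]
Summing \eqref{eq:key} over the $d$ intervals, we obtain
\[
  \limsup_n\E\Bigl[\max_i\sup_{t_{i-1}\le t<t_i}|Z_n'(\phi_t)-Z_n'(\phi_{t_i-})|^4\Bigr]
  \le96\,C\,\bigl((2L+1)c\delta+2c^2\tau(L)\bigr).
\]
The bound is arbitrarily small if we first take $L$ large and then $\delta$ small. By Markov's inequality, the partition criterion holds, the cells being these intervals in each of the two families and the singleton $\{\chi\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Center the functions by putting $\tilde\phi_t=\phi_t-\bar F(t)\chi$. Either estimator satisfies
\[
  (nv_n)^{1/2}\bigl(\hat F_n(t)-F(t)\bigr)
  =-\frac{Z_n(\tilde\phi_t)+(nv_n)^{1/2}(\mu_n(\phi_t)-\bar F(t))}{1+(nv_n)^{-1/2}Z_n(\chi)}.
\]
Condition (B) implies $nv_n\to\infty$. By \eqref{eq:bias} and Proposition~\ref{prop:clt}, the right-hand side equals $-Z_n(\tilde\phi_t)+o_P(1)$, uniformly in $t$. This proves \eqref{eq:main}, with limit $\bar F(t)Z(\chi)-Z(\phi_t)$. Its covariances are the values of $\Gamma$ at the centered functions, for which
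\begin{align*}
  \tilde\phi^\fw_x(W_k)&=\1(Y_k>1)\,\{\1(A_{k+1}>x)-\bar F(x)\},\qquad k\ge0,\\
  \tilde\phi^\bw_y(W_0)&=A_{-1}^\alpha\,\1(yA_{-1}<1)-\bar F(y).
\end{align*}
Let $k\ge1$. The factor in braces has mean zero and is independent of $(W_0,Y_k)$. The variable $\tilde\phi^\bw_y(W_0)$ has mean zero by \eqref{eq:tc1} and is independent of $(A_1,W_k)$. Therefore
\[
  \gamma_k(\,\cdot\,,\tilde\phi^\fw_x)=0,\qquad
  \gamma_k(\tilde\phi^\bw_y,\,\cdot\,)=0,\qquad
  \gamma_0(\tilde\phi^\fw_x,\tilde\phi^\bw_y)=0.
\]
All that remains of \eqref{eq:Gamma} in the three cases is
\[
  \gamma_0(\tilde\phi^\fw_x,\tilde\phi^\fw_y),\qquad
  \gamma_0(\tilde\phi^\bw_x,\tilde\phi^\bw_y),\qquad
  \sum_{k=1}^\infty\gamma_k(\tilde\phi^\fw_x,\tilde\phi^\bw_y).
\]
These are the stated covariances, the second one by \eqref{eq:tc2}.
\end{proof}

\subsection{Estimated index}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
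We first add $\psi$ to the index set in Proposition~\ref{prop:clt}. After enlarging $c$, the function $\psi_K=\min(\psi,K)$ can be treated like $\chi$. Indeed, almost sure continuity gives $\mu_n(\psi_K)\to\mu(\psi_K)$, and it ensures that the approximations in the proof of \eqref{eq:lag} converge almost surely at every $W_k$.

Under (C'), the proof of Lemma~\ref{lem:mom}(i) applies, with $c=1$, to all $0\le h\le\psi$. For $h=\psi-\psi_K$ we have $\mu_n(h^2)\le K^{-\kappa}\mu_n(\psi^{2+\kappa})$, and so $\lim_K\limsup_n\Gamma_{n,q}(h,h)=0$. Apply Chebyshev's inequality separately to the long blocks and the short blocks, made independent as before, and to the leftover indices. It follows that
\[
  \lim_{K\to\infty}\limsup_{n\to\infty}\PP[|Z_n(\psi)-Z_n(\psi_K)|>\eps]=0,\qquad\eps>0.
\]
By monotone convergence, the values of $\Gamma$ involving $\psi_K$ increase to those involving $\psi$. The latter are finite by Lemma~\ref{lem:mom}(i) for $h=\psi$ and the Cauchy--Schwarz inequality. Hence the finite-dimensional distributions of $Z_n$ converge on $\Phi\cup\{\psi\}$. Adding the cell $\{\psi\}$ to the partitions gives weak convergence on that set. By the delta method and the bias assumption on $\psi$,
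\[
  (nv_n)^{1/2}(\hat\alpha_n-\alpha)=\alpha Z_n(\chi)-\alpha^2Z_n(\psi)+o_P(1).
\]

Let $I_n=\{1\le i\le n:X_i>u_n\}$ and $z_i=X_{i-1}/X_i$. The function $z^a(\log z)^2$ is bounded for $0<z\le1/y_0$ and $a$ near $\alpha$. By Taylor's formula, uniformly in $y\ge y_0$,
\[
  \hat F_n^{\hat\bw}(y)-\hat F_n^\bw(y)=(\hat\alpha_n-\alpha)\,\ell_n(y)+O_P\bigl((nv_n)^{-1}\bigr),
\]
where, with $H_n=1-\hat F_n^\bw$ and terms with $z_i=0$ read as zero,
\[
  \ell_n(y)=\frac1{|I_n|}\sum_{i\in I_n}z_i^\alpha\log(1/z_i)\,\1(yz_i<1)
  =H_n(y)\log y+\int_y^\infty H_n(t)\,\frac{\diff t}{t}.
\]
The same expression with $\bar F$ in place of $H_n$ equals $\ell(y)=\E[\log(\Theta_1)\,\1(\Theta_1>y)]$. Both $H_n(t)$ and $\bar F(t)$ lie in $[0,t^{-\alpha}]$, the latter by \eqref{eq:tc1}. Moreover, $H_n\to\bar F$ uniformly in probability by Theorem~\ref{thm:main}. Thus $\ell$ is bounded and $\ell_n\to\ell$ in probability, uniformly on $[y_0,\infty)$. Combining the last three displays with the expansion in the proof of Theorem~\ref{thm:main} gives the result.
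\end{proof}

\end{document}
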